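# Signed Importance Weights for Online Learning with Temporal Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp regret bounds for learning from a partial history usually rely on transitivity: a round that sees another round also sees everything the latter saw. This property fails when messages are lost or not forwarded. We study online linear optimization on an arbitrary temporal feedback graph. Gatmiry and Schneider (2024) solved the transitive case and conjectured that their lower bound is tight, up to a constant, on every graph. We disprove this conjecture.

Our tool is a scheduler whose importance weights are correlated and may be negative, so that interactions between rounds that cannot see each other cancel. The best scheduler solves a semidefinite program related to the Lovász theta function. For unconstrained predictions, this program gives the minimax regret on every graph, exactly in high dimension and within a factor $\pi/2$ in any dimension. For two experts, we exhibit graphs with regret $T^{1-o(1)}$ on which the conjectured rate is $T^{1/2+o(1)}$. We also show that almost every graph has minimax regret $\Theta(T^{3/4})$, improving both earlier bounds polynomially. Finally, we construct graphs on which bounded predictions are much weaker than unconstrained ones.

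## 1 Introduction

In online learning, a player makes a sequence of decisions and is compared with the best fixed decision in hindsight. Classically, each decision may use all earlier losses. Delay, batching and bounded recall each restrict this access. Gatmiry and Schneider (2024) unified such restrictions through a *temporal feedback graph*, which lists the losses visible at each round.

Delays and batches produce transitive graphs, but distributed systems often do not. Suppose each request is served by a different device, which broadcasts its outcome once over an unreliable network. A device may then hear from a second device and miss most of what that device heard. For general graphs, Gatmiry and Schneider gave an algorithm built from cliques and a lower bound built from independent sets. They proved that the two match on transitive graphs, and conjectured that the lower bound is always within a constant factor of optimal.

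This paper shows that neither bound is tight and develops replacements for both.

**Contributions.** Our starting point is the delayed-weighted analysis of Ryabchenko, Attias and Roy (2026). To respect a limit on tracked rounds, they run Follow-the-Regularized-Leader (FTRL) with random importance weights $w_t$. Missing feedback enters their bound only through products $w_sw_t$ over pairs in which $t$ has not seen $s$. Their schedulers keep the expectation of each product at most one. We use the choice of weights to make these interactions cancel.

- *Signed scheduling* (Section 3). We require $\mathbb E[w_t]=1$, and $\mathbb E[w_sw_t]=0$ for every unseen pair. The least value of $(\sum_t\mathbb E[w_t^2])^{1/2}$, denoted $\Gamma$, characterizes the unconstrained minimax regret on every graph.
- *Reweighted FTRL* (Section 4). For bounded predictions, we replace the sum of pairwise interactions by an operator norm. The resulting guarantee contains the clique-based one as a special case.
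- *Resolution of the conjecture* (Section 5). The conjectured rate can be too small by a factor $T^{1/2-o(1)}$, and no larger exponent is possible. We also obtain tight rates for feedback that is both delayed and randomly erased. See Table 1.

**Remark 1.1 (Extensions).** The unconstrained upper bound holds for every gradient sequence, so it extends to convex Lipschitz losses with first-order feedback by linearization. A version of Section 4 for $K$ experts appears in Appendix C.

**Table 1.** The earlier bounds $\mathsf{ILB}$ and $\mathsf{UB}$ are defined in Section 2.1, and $k$ is the dimension.

| Graphs | Predictions | Lower bound $\mathsf{ILB}$ | Upper bound $\mathsf{UB}$ | Minimax regret (this work) |
|---|---|---|---|---|
| All | Unconstrained | N/A | $\mathsf{UB}\ge\Gamma$ | $\Theta(\Gamma)$; exactly $\Gamma$ if $k\ge T$ |
| Almost all | Bounded | $O(\sqrt{T\log T})$ | $\Omega(T/\sqrt{\log T})$ | $\Theta(T^{3/4})$ |
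| Theorem 5.1(ii) | Bounded | $T^{1/2+o(1)}$ | $T^{1-o(1)}$ | $T^{1-o(1)}$ |

**Related work.** Delayed feedback was studied by Weinberger and Ordentlich (2002) and Quanrud and Khashabi (2015). Zimmert and Seldin (2020) and Masoudian et al. (2022) refined the bounds for unbalanced delays. Hsieh et al. (2022) allow general dependency graphs and obtain regret $O(\sqrt{T+B})$, where $B$ counts unseen pairs. This is linear in $T$ on almost all graphs. Exact values with full feedback were computed by Abernethy et al. (2008) and McMahan and Orabona (2014).

Orthonormal representations are due to Lovász (1979), and the maximum length of their sum has been studied in extremal graph theory (see Balla et al., 2020). Our adversary uses hyperplane rounding (Goemans and Williamson, 1995) and generalizes the independent-set adversary of Gatmiry and Schneider. The semidefinite certificate for random graphs follows Juhász (1982).

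## 2 Problem Setting and Notation

Let $\mathbb B^k$ be the Euclidean unit ball of $\mathbb R^k$. A temporal feedback graph is a sequence $\mathcal S=(S_t)_{t=1}^T$ with $S_t\subseteq[t-1]$.

> **Online Linear Optimization with a Temporal Feedback Graph**
>
> - *Public parameters:* the graph $\mathcal S$ and an action set $\mathcal K\subseteq\mathbb R^k$.
> - *Pre-game:* the adversary, knowing $\mathcal S$, picks $g_1,\dots,g_T\in\mathbb B^k$.
>
> In round $t=1,\dots,T$:
> 1. The player computes $x_t\in\mathcal K$ from $(g_s)_{s\in S_t}$ and a random seed shared by all rounds. No other state is carried between rounds.
> 2. The player loses $\langle g_t,x_t\rangle$.

The regret against $u\in\mathbb B^k$ is $R_T(u)=\sum_t\langle g_t,x_t-u\rangle$. The minimax regret is the infimum over players of $\sup_{g,u}\mathbb E[R_T(u)]$. We denote it by $U_k(\mathcal S)$ for *unconstrained* predictions ($\mathcal K=\mathbb R^k$) and by $V_k(\mathcal S)$ for *bounded* predictions ($\mathcal K=\mathbb B^k$). Thus $U_k\le V_k\le T$.

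Prediction with two experts and losses $\ell_t\in[0,1]^2$ has minimax regret $V_1/2$. In one direction, set $g_t=\ell_{t,1}-\ell_{t,2}$ and follow the first expert with probability $(1+x_t)/2$. In the other, use $\ell_t=\frac12(1+g_t,1-g_t)$.

**Notation.** We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\mathrm{Id}$ for the identity, and $g_{\rm tot}=\sum_tg_t$. Unmarked vector norms are Euclidean.

### 2.1 Notation for Orders and Independent Sets

A pair of rounds $s<t$ is *linked* if $s\in S_t$ and *blind* otherwise. The linked pairs form an undirected graph. Its cliques are called *orders*. We denote its clique number, independence number and Lovász number by $\omega$, $\alpha$ and $\vartheta$.

We restate the two programs of Gatmiry and Schneider in our notation. A *decomposition* is a finite family of nonnegative vectors $\lambda^j\in\mathbb R^T$ with $\sum_j\lambda^j=\mathbf 1$. The upper bound program is
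$$\mathsf{UB}(\mathcal S)=\min\Big\{\sum_j\|\lambda^j\|:\ (\lambda^j)\text{ is a decomposition, each }\lambda^j\text{ supported on an order}\Big\}.$$
The independent set program places a weight $y_I\ge0$ on each independent set $I$:
$$\mathsf{ILB}(\mathcal S)=\sup\Big\{\sum_t\min\Big\{1,\sum_{I\ni t}y_I\Big\}^{1/2}:\ \sum_{I:\,I\cap S_t\ne\emptyset}y_I\le1\ \text{ for all }t\Big\}.$$
We cap each summand at one because a single round contributes at most constant regret. Further constraints on $y$, such as using only singletons, can only lower the value, so our separations cover those variants too.

The known bounds are $\Omega(\mathsf{ILB})\le V_1\le O(\mathsf{UB})$. The conjecture is that $V_1=O(\mathsf{ILB})$ on all graphs.

## 3 Unconstrained Predictions via Signed Scheduling

A *signed scheduler* is a square-integrable random vector $w\in\mathbb R^T$ such that
$$\mathbb E[w_t]=1\ \text{ for all }t,\qquad\mathbb E[w_sw_t]=0\ \text{ for all blind pairs}.$$
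Let $\Gamma(\mathcal S)^2$ be the infimum of $\sum_t\mathbb E[w_t^2]$ over signed schedulers. For nonnegative weights, the second condition forces the support of $w$ to be an order. Negative weights remove this restriction.

**Lemma 3.1 (Duality).** The following optima are attained:
$$\begin{aligned}\Gamma^2&=\min\{\operatorname{tr}M:\ M\succeq J,\ M_{st}=0\text{ on blind pairs}\}\\&=\max\{\mathbf 1^\top\Sigma\mathbf 1:\ \Sigma\succeq0,\ \Sigma_{tt}=1,\ \Sigma_{st}=0\text{ on linked pairs}\}.\end{aligned}$$
Equivalently, $\Gamma$ is the maximum of $\|\sum_tv_t\|$ over unit vectors that are orthogonal on linked pairs.

Consider the weighted iterate $z_t=-\eta\sum_{s<t}w_sg_s$. Round $t$ cannot compute it. It can, however, compute $\mathbb E[w_tz_t]$, because the unseen terms vanish. With an optimal $M=\mathbb E[ww^\top]$, this gives the deterministic rule
$$x_t=-\eta\sum_{s\in S_t}M_{ts}\,g_s.\tag{1}$$

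**Theorem 3.2 (Unconstrained minimax regret).** On every graph, rule (1) with $\eta=1/\Gamma$ has regret at most $\Gamma$. Moreover,
$$\tfrac2\pi\Gamma\le U_k\le\Gamma\ \text{ for all }k,\qquad U_k=\Gamma\ \text{ for }k\ge T.$$

Since $V_k\ge U_k$, the theorem also gives a lower bound for bounded predictions. The next lemma shows that it subsumes the earlier one up to a constant.

**Lemma 3.3 (Comparison of programs).** Every graph satisfies
$$\mathsf{ILB}\le\sqrt5\,\min\{\Gamma,\sqrt{T\alpha}\}\qquad\text{and}\qquad\vartheta\le\Gamma.$$
If the linked pairs form a perfect graph, then also $\mathsf{UB}\le\Gamma$.

## 4 Bounded Predictions via Reweighted FTRL

Rule (1) may leave the ball. To stay inside it, we keep the round weights nonnegative and let each round rescale the losses that it sees. Fix weights $w\ge0$ with support $C$ and real coefficients $A_{ts}$. With $\Pi$ the projection onto $\mathbb B^k$, *reweighted FTRL* plays
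$$x_t=\Pi\Big(-\eta\sum_{s\in S_t}A_{ts}w_sg_s\Big).\tag{2}$$
Its *residual matrix* $N\in\mathbb R^{C\times C}$ has entries $N_{ts}=\mathbb I(s<t)-A_{ts}\mathbb I(s\in S_t)$.

**Theorem 4.1 (Weighted regret).** For every $u\in\mathbb B^k$, rule (2) satisfies
$$\begin{aligned}\sum_tw_t\langle g_t,x_t-u\rangle&\le\frac1{2\eta}+\eta\sum_{t\in C}\Big(\frac{w_t^2}2+w_t\Big\|\sum_{s\in C}N_{ts}w_sg_s\Big\|\Big)\\&\le\frac1{2\eta}+\frac\eta2\big(1+2\|N\|_{\rm op}\big)\|w\|^2.\end{aligned}$$

Taking $A\equiv1$ and applying the triangle inequality gives the pairwise terms of Ryabchenko et al. (2026). Taking $A_{ts}>1$ creates negative entries in $N$, which can offset the entries of the blind pairs.

Let $\kappa(C)$ be the minimum of $\|N\|_{\rm op}$ over all choices of $A$. It vanishes exactly when $C$ is an order. Splitting the losses across several learners, as Gatmiry and Schneider do, gives the following bound.

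**Corollary 4.2.** For every decomposition and every $k$,
$$V_k\le\sum_j\|\lambda^j\|\sqrt{1+2\kappa(\operatorname{supp}\lambda^j)}.$$
In particular, $V_k\le\mathsf{UB}$ and $V_k\le\sqrt{T(1+2\kappa([T]))}$. On perfect graphs, which include transitive ones, $V_k=\Gamma=\mathsf{UB}$ for $k\ge T$.

## 5 Regret Bounds for General Temporal Feedback Graphs

We now apply these tools to bounded predictions, beginning with the conjecture.

**Theorem 5.1 (The independent set bound is not tight).**

(i) For every $T=2^{n-1}$, there is an explicit graph with $V_1\ge\frac12T^{3/4}$ and $\mathsf{ILB}\le\sqrt{5T\log_2(2T)}$.

(ii) For infinitely many $T$, there is a graph with $V_1\ge T\,2^{-O(\sqrt{\log T})}$ and $\mathsf{ILB}\le\sqrt T\,2^{O(\sqrt{\log T})}$.

Every graph has $V_1\le T$, and weight $1/T$ on each singleton shows $\mathsf{ILB}\ge\sqrt T$. Hence the exponent of the gap in (ii) is the largest possible.

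The next result covers the unreliable network of the introduction. The graph is drawn first, and the adversary then chooses the losses.

**Theorem 5.2 (Delayed and erased feedback).** Let $T\ge2$, $0\le d<T$ and $Tp(1-p)\ge\ln T$. Place each $s<t-d$ in $S_t$ independently with probability $p$. With probability at least $1-1/T$, for all $k$, both $U_k$ and $V_k$ are
$$\Theta\Big(\sqrt{T(d+1)}+T^{3/4}\big(\tfrac{1-p}p\big)^{1/4}\Big),$$
with universal constants. Rule (2) attains this rate with $w=\mathbf 1$, $A_{ts}=1/p$ and a step size depending only on $(T,d,p)$.

Call a player for $k=1$ *order-based* if it plays $\sum_j\lambda_t^jx_t^j$ for a fixed decomposition into orders, where $x_t^j\in[-1,1]$ uses only earlier losses from the $j$th order. The algorithm of Gatmiry and Schneider has this form.

**Corollary 5.3 (Almost all graphs).** For a $1-o(1)$ fraction of the graphs on $T$ rounds,
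$$\mathsf{ILB}=O(\sqrt{T\log T}),\qquad V_1=\Theta(T^{3/4}),\qquad\mathsf{UB}=\Omega(T/\sqrt{\log T}).$$
On these graphs, every order-based player has worst-case regret $\Omega(T/\sqrt{\log T})$.

Thus $V_1=\Theta(\Gamma)$ on perfect graphs and on almost all graphs. Our last result shows that there are exceptions.

**Theorem 5.4 (The cost of bounded predictions).** For every $\varepsilon>0$, there is a graph with $\Gamma\le\varepsilon T$ and $V_1\ge T/100$.

All proofs appear in Appendices B–D.

## 6 Discussion and Future Work

Cancelling pairwise interactions determines the unconstrained minimax regret on every temporal feedback graph. It also disproves the conjecture of Gatmiry and Schneider and gives the two-expert rate on almost every graph.

Three questions remain. First, we do not characterize $V_1$ on all graphs: our results rule out each of $\mathsf{ILB}$, $\mathsf{UB}$ and $\Gamma$. Second, we do not know whether $\Gamma=O(\sqrt T)$ implies $V_1=O(\sqrt T)$. Third, our bound for $K$ experts on random graphs carries a factor $K^{1/4}$, which may not be necessary.

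## Appendix A: Technical Preliminaries

We rely on four published results.

**Fact A.1 (Lovász, 1979, Theorem 5).** The number $\vartheta$ is the maximum of $\sum_t\langle c,v_t\rangle^2$ over unit vectors $c,v_1,\dots,v_T$ with $v_s\perp v_t$ on every edge.

**Fact A.2 (Chvátal, 1975).** In a perfect graph, every nonnegative vector whose sum over each clique is at most one is a convex combination of indicator vectors of independent sets.

**Fact A.3 (Feige, 1997).** For some $c>0$ and infinitely many $T$, there is a $T$-vertex graph with $\vartheta>\alpha T\,2^{-c\sqrt{\log T}}$.

**Fact A.4 (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).** Let $Y$ be a symmetric $n\times n$ random matrix, $n\ge2$, whose entries on and above the diagonal are independent, centered and in $[-1,1]$. Suppose the variances in each row sum to at most $\sigma^2$. Then $\|Y\|_{\rm op}\le c_1(\sigma+\sqrt{\ln n})$ with probability at least $1-1/n$, for a universal constant $c_1$.

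Our lower bounds draw $(g_1,\dots,g_T,u)$ at random, independently of the player's seed. By averaging, some fixed realization forces at least the same expected regret.

## Appendix B: Unconstrained Predictions via Signed Scheduling: Proofs

**Proof of Lemma 3.1.** A matrix $M$ is the second-moment matrix of a random vector with mean $\mathbf 1$ if and only if $M-J\succeq0$. This gives the first identity.

The Lagrangian with multiplier $\Sigma\succeq0$ is $\langle\mathrm{Id}-\Sigma,M\rangle+\langle\Sigma,J\rangle$. The free entries of $M$ are the diagonal and the linked pairs. The infimum over $M$ is therefore finite exactly when $\Sigma$ agrees with $\mathrm{Id}$ on those entries, which gives the second program.

The choices $M=(T+1)\mathrm{Id}$ and $\Sigma=\mathrm{Id}$ are strictly feasible. By semidefinite duality, the two values agree and are attained. Writing $\Sigma$ as a Gram matrix gives the last claim. ∎

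**Proof of Theorem 3.2.**

*Upper bound.* Rule (1) satisfies
$$\begin{aligned}\sum_t\langle g_t,x_t\rangle&\overset{(a)}=-\eta\sum_{s<t}M_{ts}\langle g_s,g_t\rangle\\&=-\frac\eta2\,\mathbb E\Big\|\sum_tw_tg_t\Big\|^2+\frac\eta2\sum_tM_{tt}\|g_t\|^2\\&\overset{(b)}\le-\frac\eta2\|g_{\rm tot}\|^2+\frac\eta2\Gamma^2,\end{aligned}$$
where (a) uses $M_{ts}=0$ on blind pairs and (b) uses Jensen's inequality with $\mathbb E[w]=\mathbf 1$. Also $-\langle g_{\rm tot},u\rangle\le\frac1{2\eta}+\frac\eta2\|g_{\rm tot}\|^2$. Adding the two bounds gives $R_T(u)\le\frac1{2\eta}+\frac\eta2\Gamma^2=\Gamma$.

*Lower bound in any dimension.* Take optimal unit vectors $v_t\in\mathbb R^T$ from Lemma 3.1 and let $c=\sum_tv_t/\Gamma$. Each $\langle v_t,c\rangle$ is nonnegative, since otherwise negating $v_t$ would lengthen the sum. Draw a standard Gaussian $\zeta\in\mathbb R^T$ and set
$$g_t=\operatorname{sign}(\langle\zeta,v_t\rangle)\,e_1,\qquad u=-\operatorname{sign}(\langle\zeta,c\rangle)\,e_1.$$
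Since $v_t\perp v_s$ for all $s\in S_t$, the centered vector $g_t$ is independent of $(g_s)_{s\in S_t}$. Every player therefore has $\mathbb E\langle g_t,x_t\rangle=0$. The Gaussian sign identity gives
$$\mathbb E[R_T(u)]=\frac2\pi\sum_t\arcsin\langle v_t,c\rangle\ge\frac2\pi\sum_t\langle v_t,c\rangle=\frac2\pi\Gamma.$$

*Lower bound for $k\ge T$.* Embed the $v_t$ in $\mathbb R^k$ and draw a Haar-distributed orthogonal matrix $O$. Set $g_t=Ov_t$ and $u=-Oc$. Replacing $O$ by $O(\mathrm{Id}-2v_tv_t^\top)$ preserves its law, negates $g_t$ and fixes $g_s$ for every $s\in S_t$. Hence $\mathbb E\langle g_t,x_t\rangle=0$ again, while $-\langle g_{\rm tot},u\rangle=\Gamma$. ∎

**Proof of Lemma 3.3.** We first show that every random independent set $\mathcal I$, with $q_t=\mathbb P(t\in\mathcal I)$, satisfies
$$\sum_t\sqrt{q_t}\le\min\{\Gamma,\sqrt{T\alpha}\}.\tag{3}$$
The functions $v_t=\mathbb I(t\in\mathcal I)/\sqrt{q_t}$ are unit vectors in $L^2$ and are orthogonal on linked pairs. If $q_t=0$, use a unit vector in a new orthogonal direction. The inner product of $\sum_tv_t$ with the constant function $1$ is $\sum_t\sqrt{q_t}$, so Lemma 3.1 gives the first bound. The second follows from Cauchy–Schwarz and $\sum_tq_t\le\alpha$.

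*The independent set program.* We adapt a sampling argument from local graph coloring (cf. Shanmugam et al., 2013). Given a feasible $y$, activate each $I$ independently with probability $1-e^{-y_I}$. Call a round *covered* if it lies in an active set. Let $\mathcal I$ consist of the covered rounds $t$ for which no member of $S_t$ is covered. This set is independent.

No independent set both contains $t$ and meets $S_t$, so the two conditions for $t\in\mathcal I$ are independent events. With $m_t=\sum_{I\ni t}y_I$,
$$q_t\ge(1-e^{-m_t})e^{-1}\ge(1-e^{-1})e^{-1}\min\{1,m_t\}\ge\tfrac15\min\{1,m_t\}.$$
Now apply (3).

*The Lovász number.* In Fact A.1, choose signs so that $\langle c,v_t\rangle\in[0,1]$. Then $\vartheta\le\sum_t\langle c,v_t\rangle\le\Gamma$.

*Perfect graphs.* Allowing negative entries in a decomposition does not change $\mathsf{UB}$, because replacing $\lambda_t^j$ by $|\lambda_t^j|/\sum_i|\lambda_t^i|$ increases no absolute value. So $\mathsf{UB}$ is the value at $\mathbf 1$ of the norm whose unit ball is the convex hull of the Euclidean unit balls supported on orders. By norm duality,
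$$\mathsf{UB}=\max\Big\{\sum_t\mu_t:\ \sum_{t\in C}\mu_t^2\le1\text{ for every order }C\Big\}.$$
By Fact A.2, each feasible $\mu$ has $\mu_t^2=q_t$ for some random independent set. Then (3) gives $\mathsf{UB}\le\Gamma$. ∎

## Appendix C: Bounded Predictions via Reweighted FTRL: Proofs

**Proof of Theorem 4.1.** As in Ryabchenko et al. (2026), we compare with an iterate that misses no feedback. Let $z_t=-\eta\sum_{s<t}w_sg_s$ and $\tilde x_t=\Pi(z_t)$.

The function $\phi(z)=\max_{x\in\mathbb B^k}\{\langle z,x\rangle-\frac12\|x\|^2\}$ has the 1-Lipschitz gradient $\Pi$. Hence
$$\phi(z_{t+1})\le\phi(z_t)-\eta w_t\langle g_t,\tilde x_t\rangle+\tfrac12\eta^2w_t^2.$$
Sum over $t$, and use $\phi(0)=0$ and $\phi(z_{T+1})\ge\langle z_{T+1},u\rangle-\frac12$. This gives
$$\sum_tw_t\langle g_t,\tilde x_t-u\rangle\le\frac1{2\eta}+\frac\eta2\|w\|^2.$$
For $t\in C$, let $r_t=\sum_{s\in C}N_{ts}w_sg_s$. Then $x_t=\Pi(z_t+\eta r_t)$, so $\|x_t-\tilde x_t\|\le\eta\|r_t\|$. The first inequality follows.

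For the second, let $Y$ be the matrix with rows $w_sg_s^\top$, $s\in C$. Then
$$\sum_{t\in C}w_t\|r_t\|\overset{(a)}\le\|w\|\,\|NY\|_F\overset{(b)}\le\|N\|_{\rm op}\|w\|^2,$$
where (a) is Cauchy–Schwarz and (b) uses $\|Y\|_F\le\|w\|$. ∎

**Proof of Corollary 4.2.** For each nonzero $\lambda^j$, run (2) with $w=\lambda^j$, the best coefficients and the best step size. By Theorem 4.1, its predictions $x_t^j$ have weighted regret at most $\|\lambda^j\|\sqrt{1+2\kappa(\operatorname{supp}\lambda^j)}$. Play $x_t=\sum_j\lambda_t^jx_t^j\in\mathbb B^k$. The regret of this player is the sum of the weighted regrets.

For $k\ge T$, Theorem 3.2 now gives $\Gamma=U_k\le V_k\le\mathsf{UB}$. On perfect graphs, Lemma 3.3 makes these equalities. ∎

**Remark C.1 ($K$ experts).** For $g_t\in[0,1]^K$ and $w=\mathbf 1$, repeat the proof of Theorem 4.1 with $\phi(z)=\ln\sum_ie^{z_i}$ and with $\nabla\phi$ in place of $\Pi$. This gradient is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\|Y\|_F\le\sqrt{KT}$. The regret is at most
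$$\frac{\ln K}\eta+\frac{\eta T}2\big(1+2\sqrt K\,\kappa([T])\big).$$

## Appendix D: Regret Bounds for General Temporal Feedback Graphs: Proofs

**Proof of Theorem 5.1.**

*Part (i).* We use the classical "oddtown" graph. Enumerate the odd-weight vectors of $\mathbb F_2^n$ as $a_1,\dots,a_T$, and set $S_t=\{s<t:a_s\cdot a_t=1\}$.

The vectors of an independent set have the identity as their Gram matrix over $\mathbb F_2$, so they are linearly independent. Thus $\alpha\le n=\log_2(2T)$, and Lemma 3.3 bounds $\mathsf{ILB}$.

The matrix $H_{st}=(-1)^{a_s\cdot a_t}$ is a principal submatrix of a Hadamard matrix of order $2T$, so $\|H\|_{\rm op}\le\sqrt{2T}$. The matrix $J+H$ vanishes on the diagonal and on linked pairs. Therefore
$$\Sigma=\mathrm{Id}+\frac{J+H}{\sqrt{2T}}\succeq\frac J{\sqrt{2T}}$$
is feasible in Lemma 3.1, and $\Gamma^2\ge T^2/\sqrt{2T}$. Theorem 3.2 gives $V_1\ge\frac2\pi2^{-1/4}T^{3/4}\ge\frac12T^{3/4}$.

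*Part (ii).* Number the vertices of a graph from Fact A.3 arbitrarily, and let $S_t$ be the set of earlier neighbors of $t$. Since $\alpha\ge1$ and $\vartheta\le T$, we have $\vartheta\ge T2^{-c\sqrt{\log T}}$ and $\alpha\le2^{c\sqrt{\log T}}$. Theorem 3.2 and Lemma 3.3 give $V_1\ge\frac2\pi\vartheta$ and $\mathsf{ILB}\le\sqrt{5T\alpha}$. ∎

**Proof of Theorem 5.2.** Draw independent $b_{ts}\sim\mathrm{Bernoulli}(p)$ for all $s<t$, and set $S_t=\{s<t-d:b_{ts}=1\}$. Let $X$ be the strictly lower triangular matrix with entries $b_{ts}-p$. Let $X'$ be $X$ with the entries $t-s\le d$ set to zero.

Apply Fact A.4 to the symmetric $2T\times2T$ dilations of $X$ and $X'$. Since $\ln(2T)\le2Tp(1-p)$, with probability at least $1-1/T$,
$$\max\{\|X\|_{\rm op},\|X'\|_{\rm op}\}\le\Lambda:=c_0\sqrt{Tp(1-p)}.$$
Here $c_0\ge2$ is universal, so $\Lambda\ge1$. We work on this event.

*Upper bound.* With $A_{ts}=1/p$, the residual matrix is $N=L-X'/p$, where $L$ has ones on its first $d$ subdiagonals. Hence $\|N\|_{\rm op}\le d+\Lambda/p$. Tuning $\eta$ to this bound in Theorem 4.1 gives
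$$V_k^2\le T(1+2d)+2c_0T^{3/2}\sqrt{(1-p)/p}.$$

*Lower bound from the delay.* The vectors $v_t=e_{\lceil t/(d+1)\rceil}$ are orthogonal on linked pairs. Thus
$$\Gamma^2\ge\lfloor T/(d+1)\rfloor(d+1)^2\ge T(d+1)/2.$$

*Lower bound from the erasures.* Let $B$ be the symmetric matrix with zero diagonal and $B_{ts}=1-b_{ts}$ for $s<t$. It vanishes on linked pairs, and
$$B=(1-p)(J-\mathrm{Id})-X-X^\top\succeq(1-p)J-3\Lambda\,\mathrm{Id}.$$
So $\Sigma=\mathrm{Id}+B/(3\Lambda)\succeq\frac{1-p}{3\Lambda}J$ is feasible in Lemma 3.1, which gives
$$\Gamma^2\ge\frac{(1-p)T^2}{3\Lambda}=\frac{T^{3/2}}{3c_0}\sqrt{(1-p)/p}.$$
Combining the three bounds with $\frac2\pi\Gamma\le U_k\le V_k$ proves the theorem. ∎

**Proof of Corollary 5.3.** A uniformly random graph is the case $d=0$, $p=\frac12$ of Theorem 5.2, which gives $V_1=\Theta(T^{3/4})$.

An order or independent set of size $m=\lceil3\log_2T\rceil$ exists with probability at most $2\binom Tm2^{-\binom m2}=o(1)$. So $\alpha,\omega\le3\log_2T$ with probability $1-o(1)$, and Lemma 3.3 bounds $\mathsf{ILB}$. Every vector supported on an order satisfies $\|\lambda\|\ge\|\lambda\|_1/\sqrt\omega$, so $\mathsf{UB}\ge T/\sqrt\omega$.

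For an order-based player, let $\delta=1/(2\sqrt\omega)$ and draw a uniform sign $\theta$. Given $\theta$, let the $g_t$ be independent signs with mean $\theta\delta$, and set $u=-\theta$.

Each $x_t^j$ uses fewer than $\omega$ losses. One loss has Hellinger affinity $\sqrt{1-\delta^2}$ between the cases $\theta=\pm1$. The two laws of the input to $x_t^j$ are therefore within total variation $\sqrt{1-(1-\delta^2)^\omega}\le\frac12$. Hence
$$\mathbb E[g_t(x_t^j-u)]=\delta\big(1+\mathbb E[\theta x_t^j]\big)\ge\delta/2.$$
Averaging with the weights $\lambda_t^j$ and summing over $t$ gives regret at least $T/(4\sqrt\omega)$. ∎

**Proof of Theorem 5.4.** The adversary hides its losses in one coordinate of a long label, a device borrowed from dictatorship tests (Khot et al., 2007).

*Step 1: a three-state problem.* Let
$$\nu=\frac14\begin{pmatrix}3&1&0\\1&2&1\\0&1&3\end{pmatrix},\qquad h=\frac16(1,-3,6),\qquad h_0=\frac1{24}(1,1,1).$$
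The matrix $\nu$ is symmetric, stochastic and diagonally dominant. It is therefore positive semidefinite with eigenvector $\mathbf 1$ of eigenvalue one, so $3\nu\succeq J$. Also $\nu h=\frac1{24}(0,1,15)$ and $\nu h_0=h_0$.

Let $f$ equal $\pm h$ with probability $\frac1{10}$ each, and $\pm h_0$ with probability $\frac25$ each. The average $\bar f$ of its entries satisfies
$$\mathbb E|\bar f|=\tfrac15\cdot\tfrac29+\tfrac45\cdot\tfrac1{24}=\tfrac7{90}.$$
Let $a$ be uniform on $[3]$ and independent of $f$, and set $Y=(\nu f)(a)$. The quantity $\mathbb E[f(a)\mathbb I(Y=y)]$ equals:

- $0$ at $y=0$;
- $\pm(-\frac1{60}+\frac1{60})=0$ at $y=\pm\frac1{24}$;
- $\pm\frac1{30}$ at $y=\pm\frac{15}{24}$.

Consequently,
$$\mathbb E[f(a)\psi(Y)]\ge-\tfrac6{90}\qquad\text{whenever }|\psi|\le1.\tag{4}$$

*Step 2: the graph.* Fix positive integers $\Delta$, $n$ and $T\ge\Delta3^n$. Draw independent uniform labels $\xi_t\in[3]^n$ and set
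$$W_{st}=\prod_{j=1}^n3\nu(\xi_{s,j},\xi_{t,j})\in[0,3^n].$$
Each factor, viewed as a $T\times T$ matrix, is $J$ plus a positive semidefinite matrix. The Schur product theorem gives $W\succeq J$. Given the labels, place each $s<t$ in $S_t$ independently with probability $q_{ts}=\Delta W_{st}/T$. Note that $\mathbb E[q_{ts}]=\Delta/T$.

*Step 3: $\Gamma$ is small.* Define
$$Z=\max_{g\in[-1,1]^T}\sum_{s<t}\big(q_{ts}-\mathbb I(s\in S_t)\big)g_sg_t\ \ge0.$$
By multilinearity, the maximum is attained at a sign vector. Given the labels and a sign vector, the summands are independent, centered and in $[-1,1]$, with variances at most $q_{ts}$. For $\tau\in(0,1]$, each has moment generating function at most $e^{\tau^2q_{ts}}$ at $\tau$. Summing the exponential moments over the $2^T$ sign vectors gives
$$\mathbb E[Z\mid\xi]\le\frac{T\ln2}\tau+\tau\sum_{s<t}q_{ts}.$$
Taking $\tau=\Delta^{-1/2}$ yields $\mathbb E[Z]\le2T\sqrt\Delta$.

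The unconstrained player $x_t=-\eta\frac T\Delta\sum_{s\in S_t}g_s$ satisfies
$$\sum_tg_tx_t\overset{(a)}\le-\eta\sum_{s<t}W_{st}g_sg_t+\frac{\eta TZ}\Delta\overset{(b)}\le-\frac\eta2g_{\rm tot}^2+\frac\eta2\Big(T3^n+\frac{2TZ}\Delta\Big),$$
where (a) is the definition of $Z$ and (b) uses $W\succeq J$ and $W_{tt}\le3^n$. Tuning $\eta$ as in Theorem 3.2 gives $U_1^2\le T3^n+2TZ/\Delta$. Hence $\mathbb E[U_1^2]\le5T^2/\sqrt\Delta$, and Theorem 3.2 yields
$$\mathbb E[\Gamma]\le\tfrac\pi2\mathbb E[U_1]\le4T\Delta^{-1/4}.\tag{5}$$

*Step 4: $V_1$ is large.* Given the labels and the graph, the adversary draws $f$ and an independent uniform $j\in[n]$. It then draws independent signs $g_t$ with means $f(\xi_{t,j})$ and sets $u=-\operatorname{sign}\bar f$. Averaged over the labels, $\mathbb E[-g_tu]=\mathbb E|\bar f|=\frac7{90}$.

Fix $t$ and write $m=|S_t|$. Given $\xi_t$, the pairs $(\xi_s,\mathbb I(s\in S_t))_{s<t}$ are independent, and
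$$\mathbb P(s\in S_t,\ \xi_s=\xi'\mid\xi_t)=\frac\Delta T\prod_j\nu(\xi_{t,j},\xi'_j).$$
Thus $S_t$ is independent of $\xi_t$, and $m\sim\mathrm{Bin}(t-1,\Delta/T)$. Given $S_t$, the $n$ columns $(\xi_{t,j},(\xi_{s,j})_{s\in S_t})$ are i.i.d. Their common law $Q_m$ draws a uniform $a\in[3]$, followed by $m$ independent samples from $\nu(a,\cdot)$.

Let $\widehat Q_t$ be the empirical law of these columns. By Cauchy–Schwarz over the $3^{m+1}$ possible columns,
$$\mathbb E\|\widehat Q_t-Q_m\|_1\le\mathbb E\sqrt{3^{m+1}/n}\le e^\Delta\sqrt{3/n}.$$

Now fix the labels and the graph. The adversary generates $(g_t,(g_s)_{s\in S_t})$ from $f$ and an independent column with law $\widehat Q_t$. Suppose the column had law $Q_m$ instead. Given $(f,a)$, the visible signs would then be i.i.d. with mean $Y$ and independent of $g_t$. Any prediction in $[-1,1]$ would have $\mathbb E[g_tx_t]=\mathbb E[f(a)\psi(Y)]$ for some $|\psi|\le1$. By (4), every bounded player therefore satisfies
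$$\mathbb E[g_tx_t\mid\xi,\mathcal S]\ge-\tfrac6{90}-\|\widehat Q_t-Q_m\|_1.$$
Summing over $t$ and averaging over the labels and the graph,
$$\mathbb E[V_1]\ge T\Big(\tfrac1{90}-e^\Delta\sqrt{3/n}\Big).\tag{6}$$

*Step 5: choice of parameters.* By (5) and Markov's inequality, a large enough $\Delta$ ensures $\mathbb P(\Gamma>\varepsilon T)<\frac1{1900}$. By (6), a large enough $n$ then ensures $\mathbb E[V_1]\ge T/95$. Since $V_1\le T$,
$$\mathbb P(V_1\ge T/100)\ge\tfrac1{95}-\tfrac1{100}=\tfrac1{1900}.$$
Some realization of the graph therefore has both $\Gamma\le\varepsilon T$ and $V_1\ge T/100$. ∎
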